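\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\KK{\mathbb K}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\An{\mathbb A}
\def\E{\mathbb E}
\def\B{\mathcal B}
\def\Y{\mathcal Y}
\def\al{\alpha}
\def\ep{\epsilon}
\def\om{\omega}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\wt{\widetilde}
\def\wh{\widehat}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Strong consistency of Prony's method with merged nodes in heavy-tailed noise}
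\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Prony's method in its original, interpolating form: $2m$ samples of a signal
$x(t)=\sum_{n=1}^N\al_nz_n^t+\ep_t$, $|z_n|=1$, are represented exactly, noise included,
as a sum of $m$ exponentials. We merge the nodes that nearly coincide and keep those merged
terms that lie at the unit circle and have amplitude at least $1/\ln m$. We prove that this
gives strongly consistent estimators of $N$, $z_n$, and $\al_n$. The noise is assumed to be
i.i.d.\ and centered, real or complex, with an unknown density that is H\"older continuous
in the $L^1$-norm. It must have either a finite moment of some order greater than $4/3$,
or a tail $\Pr(|\ep_t|>\tau)=\tau^{-p+o(1)}$ with $1<p<2$. In the latter case the errors in
$z_n$ and $\al_n$ are almost surely at most $m^{1/p-2+o(1)}$ and $m^{1/p-1+o(1)}$.
For finite variance they are at most $m^{-3/2+o(1)}$ and $m^{-1/2+o(1)}$, which are the
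Cram\'er--Rao exponents. The proof rests on an error bound for diagonal Pad\'e approximants
of the noisy $Z$-transform on its circle of convergence.
\end{abstract}

MSC-classes: 94A12, 41A21, 62F12, 42A61, 30B20

\tableofcontents

\section{Introduction}\label{s:intro}

Let a time series be given by
\begin{equation}\label{e:x}
x(t)=y(t)+\ep_t,\qquad y(t)=\sum_{n=1}^N\al_nz_n^t,\qquad t=0,1,2,\dots,
\end{equation}
where $z_1,\dots,z_N$ are distinct points of the unit circle, $\al_n\in\CC\setminus\{0\}$,
and $\ep_t$ are independent identically distributed (i.i.d.) random variables.
The number $N\ge0$, the parameters $z_n,\al_n$, and the law of the noise are unknown.
Estimators computed from initial segments of $x$ are \emph{strongly consistent}
if they converge almost surely (a.s.) to the true values.

Karabash and Prestin \cite{KP} proved that strongly consistent estimators exist for
heavy-tailed noise, for instance if $\E\ep_t=0$ and $\E(|\ep_t|\ln|\ep_t|)<\infty$.
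They were motivated by simulations such as \cite{ZS}, in which standard methods tolerate
much rougher noise than their theory allows. Their estimator, however, was designed
specially for the proof. The oldest of the standard methods, that of Prony \cite{P},
appears in \cite{KP} with its usual reputation: exact for clean data and unreliable for noisy data.

Prony's method writes $2m$ samples as a sum of $m$ exponentials,
\begin{equation}\label{e:prony}
x(t)=\sum_{j=1}^ma_j\zeta_j^t,\qquad 0\le t<2m .
\end{equation}
The \emph{nodes} $\zeta_j$ are the zeros of the \emph{Prony polynomial}
$q(z)=\sum_{i=0}^mq_iz^i$, which is found from the square Hankel system
\begin{equation}\label{e:hankel}
\sum_{i=0}^mq_i\,x(t+i)=0\quad(0\le t<m),\qquad q_m=1 .
\end{equation}
The \emph{amplitudes} $a_j$ then solve a Vandermonde system. When $m\to\infty$ and the noise
level is fixed, no averaging is visible in this procedure. There are as many parameters as
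samples, the noise is reproduced exactly, and $m-N$ of the terms are spurious.

The goal of this paper is to prove that, for wide classes of noise with a density and with
finite or infinite variance, the parameters of $y$ can nevertheless be read off
from \eqref{e:prony} in a strongly consistent way.

\textbf{Notation}. We write $\TT$ for the unit circle and $\|\cdot\|$ for the maximum norm on $\TT$.
For the current order $m$ we put
\[
\br{w}:=1+m|w|,\qquad
\An_\delta:=\bigl\{z\in\CC:\ \bigl||z|-1\bigr|\le\delta/m\bigr\},\qquad
\rho:=\frac1{m\ln^2m}.
\]
Note that $\br{v+w}\le\br v\br w$. Dependence on $m$ is usually not displayed.
Positive constants $c,C$ may change from line to line. They may depend on $N$, on the law
of the noise, and on fixed auxiliary parameters, but not on $m$, on a point $z$,
or on the realization of the noise.

\section{Main results and employed techniques}\label{s:main}

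The known guarantees for Prony-type methods fall into several groups. If the order equals $N$
and the noise is small, the method has optimal accuracy even for clustered nodes \cite{KDB}.
If the order is fixed and the recurrence is fitted by least squares to a long record with a fixed
noise level, the method is inconsistent \cite{KMOS}. Good behavior can be restored by
building an averaging step into the algorithm. Examples are autoregressions whose order grows
slowly with the sample size \cite{MP}, the preprocessing of moments by localized kernels \cite{FMP},
and the truncation of singular values used in the matrix pencil method \cite{HS} and in ESPRIT.
For ESPRIT with a known number of dominant terms, positive amplitudes, and subgaussian noise,
Ding, Epperly, Lin, and Zhang \cite{DELZ} obtained errors of order $m^{-3/2}$ in $z_n$
and $m^{-1/2}$ in $\al_n$, up to logarithms. They also showed that no algorithm has better
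exponents in Gaussian noise.

The full decomposition \eqref{e:prony} is the basis of Pad\'e filtering, see Bessis \cite{B} and
Bessis and Perotti \cite{BP}. There the spurious nodes are known as poles of Froissart doublets.
They gather near $\TT$, which is where the true nodes of \eqref{e:x} lie.
The work closest to ours is that of Barone, who studied the mean distribution of the nodes for
complex Gaussian noise \cite{Ba05} and built estimators from the random measure
$\sum_ja_j\delta_{\zeta_j}$ \cite{Ba08}. His analysis of the signal terms concerns high
signal-to-noise ratios. We are not aware of a published theorem saying that
\eqref{e:prony} detects $N$ consistently at a fixed noise level, even for Gaussian noise.

We treat complex data ($\KK=\CC$) and real data ($\KK=\RR$) together. In the real case
both $y(t)$ and $\ep_t$ are real. The following assumption is in force throughout the paper.
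\begin{itemize}
\item[(D)] The $\ep_t$ are i.i.d., $\E\ep_t=0$, and $\ep_t$ has a density $f$ on $\KK$ such that,
for some $\gamma\in(0,1]$,
\[
\int_\KK|f(\xi+h)-f(\xi)|\,\dd\xi\le C|h|^\gamma,\qquad h\in\KK .
\]
\end{itemize}
The inequality holds with $\gamma=1$ for every density of bounded variation. We consider three
classes of tails, and attach an exponent $\beta<1$ to each of them:
\begin{itemize}
\item[(T1)] $\E|\ep_t|^2<\infty$; here $\beta:=1/2$.
\item[(T2)] $\Pr(|\ep_t|>\tau)=\tau^{-p+o(1)}$ as $\tau\to\infty$, with $1<p<2$; here $\beta:=1/p$.
\item[(T3)] $\E|\ep_t|^p<\infty$, with $4/3<p<2$; here $\beta:=2/p-1/2$.
\end{itemize}
No symmetry is required. In particular, all centered real stable, Student, and Pareto laws
of index greater than $1$ are covered.

Surround each node by a disc of radius $\rho$, and merge the terms whose discs belong to the same
connected component of the union. Keep a merged term if its component meets $\TT$ and its total
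amplitude has modulus at least $1/\ln m$. The main result, Theorem \ref{t:main}, says the following.
\emph{Under (D) and one of (T1)--(T3), a.s.\ exactly $N$ terms are kept for all large $m$.
For every $\kappa>0$, their nodes and amplitudes differ from $z_n$ and $\al_n$ by
$O(m^{\beta-2+\kappa})$ and $O(m^{\beta-1+\kappa})$, respectively.}

The rule uses no information about $N$ or about the noise. Under (T1) the exponents are the
Cram\'er--Rao ones. Under (T2) they are those of nonlinear least squares with known $N$ in
symmetric stable noise \cite{NIK}.

The proof has the following parts.
\begin{itemize}
\item The function $r(z)=\sum_ja_j/(z-\zeta_j)$ is the diagonal Pad\'e approximant at infinity of
the $Z$-transform $\sum_tx(t)z^{-t-1}$. This series diverges on $\TT$. We show that,
near $\TT$ and outside small discs around the poles, $r$ is still within $m^{\beta+\kappa}$ of the
rational $Z$-transform of $y$ (Theorem \ref{t:pade}). Consistency follows by contour integration.

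\item The error of $r$ is a fraction with denominator $q$. Its numerator is bounded deterministically by
a local envelope of $|q|$. For this we use localized polynomial kernels, a standard tool in this
subject (see \cite{FMP}).

\item The main difficulty is to bound $q$ from below in terms of its envelope. We do not estimate the
inverse of the Hankel matrix. Instead, we take \emph{two} noise vectors for which $q$ almost
vanishes to a high order at the same point $z$, and cross-multiply their approximants, as in the
classical proof of uniqueness of Pad\'e approximants. This shows that, for all such vectors, a few
Fourier coefficients at frequencies near $z$ are almost determined by their neighbors.

\item This constraint involves so few Fourier coefficients that Zaitsev's Gaussian approximation
\cite{Z} applies. Under (T2) the approximating Gaussian vector is spread on a scale close to
$m^{1/p}$. Thus the large noise values, which increase the numerator, also make the constraint
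correspondingly harder to satisfy. This is how the range $p>1$ is reached.
\end{itemize}

\section{Pad\'e approximants near the unit circle}\label{s:pade}

\subsection{Main setting and local envelopes}

Call a vector $(x(t))_{t<2m}$ \emph{regular} if the matrix $(x(t+i))_{t,i<m}$ is invertible and
the polynomial $q$ defined by \eqref{e:hankel} has simple zeros. A regular vector has the
representation \eqref{e:prony}: one solves the equations with $t<m$ for $a_j$, and the
others follow from \eqref{e:hankel}. The non-regular vectors lie in the zero set of a polynomial,
which is nonzero because $x(t)=\sum_{j=1}^mj^t$ is regular. By (D), the data are a.s.\ regular for
every $m$. From now on, a \emph{noise vector} is a vector $\ep\in\KK^{2m}$ for which $y+\ep$ is regular.
With it we associate $q$ and
\[
r(z):=\sum_{j=1}^m\frac{a_j}{z-\zeta_j},\qquad
r_y(z):=\sum_{n=1}^N\frac{\al_n}{z-z_n},\qquad e:=q\,(r-r_y).
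\]
We shall often normalize $q$ by a positive factor; then $e$ is multiplied by the same factor.

For $u\in\CC^{2m}$ and a Laurent polynomial $P$, put
\[
\wh u(w):=\sum_{t=0}^{2m-1}u(t)w^{-t},\qquad
\ell_u(P):=\frac1{2\pi}\int_\TT\wh u(w)P(w)\,|\dd w| .
\]
Thus $\ell_u(w^t)=u(t)$ for $0\le t<2m$, and $\ell_u(w^t)=0$ for $t<0$.
By a \emph{grid} we mean one of the two sets $\{\om:\om^{2m}=1\}$ and $\{\om:\om^{2m}=-1\}$.
Both are invariant under conjugation. For a grid $\Gamma$ and a polynomial $P$ of degree less than $2m$,
\begin{equation}\label{e:quad}
\ell_u(P)=\frac1{2m}\sum_{\om\in\Gamma}\wh u(\om)P(\om).
\end{equation}

Suppose that $u(t)=\sum_ib_i\xi_i^t$ for $0\le t<2m$. Then $\ell_u(P)=\sum_ib_iP(\xi_i)$ for the same $P$.
Hence, if a polynomial $g$ of degree at most $2m$ vanishes at all $\xi_i$,
\begin{equation}\label{e:id}
g(z)\sum_i\frac{b_i}{z-\xi_i}=\ell_u\Bigl(\frac{g(z)-g(w)}{z-w}\Bigr),
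\end{equation}
where $\ell_u$ acts in the variable $w$. In particular, let $\ep$ and $\wt\ep$ be two noise vectors
for the same $y$, and mark by tildes the objects that belong to $\wt\ep$.
Taking $u=\ep-\wt\ep$ and $g=q\wt q$, we get
\begin{equation}\label{e:two}
W(z)=\ell_{\ep-\wt\ep}\Bigl(\frac{F(z)-F(w)}{z-w}\Bigr),
\qquad\text{where}\quad F:=q\wt q,\quad W:=e\wt q-\wt eq .
\end{equation}

For an integer $A\ge0$, define the \emph{envelope}
\[
E_A(z):=\max_{w\in\TT}|q(w)|\br{w-z}^{-A}.
\]
It does not increase with $A$, and $E_0=\|q\|$. Moreover,
\begin{equation}\label{e:slow}
E_A(z')\le\br{z'-z}^AE_A(z).
\end{equation}

\begin{lem}\label{l:env}
Fix integers $A\ge0$ and $k\ge1$. For large $m$, every noise vector, and every $z\in\An_4$,
the following statements hold.
\begin{itemize}
\item[(i)] $|q(w)|\le CE_A(z)\br{w-z}^A$ for all $w\in\An_{20}$.
\item[(ii)] If $|z-z_n|\ge\rho/20$ for all $n$, then $|e(z)|\le C(\ln m)^{2N}\|\wh\ep\|\,E_A(z)$.
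\item[(iii)] Each grid contains at least $k$ points $\om$ with $|q(\om)|\ge cE_A(z)\br{\om-z}^A$.
\end{itemize}
\end{lem}

\begin{proof}
Put $L=A+N+k+1$, $B=\lfloor m/(2L)\rfloor$, and
$\Phi(v)=\bigl(B^{-1}\sum_{i=0}^{B-1}v^i\bigr)^L$.
Then $\Phi(1)=1$ and $\deg\Phi\le m/2$. Summing the geometric progression gives
\[
|\Phi(v/w)|\le C\br{v-w}^{-L},\qquad v,w\in\An_{20}.
\]

\textbf{(i)} The polynomial $P(v)=q(v)\Phi(v/w)$ has degree at most $2m$, and $\|P\|\le CE_A(w)$.
By the maximum principle,
\[
|q(w)|=|P(w)|\le\max(1,|w|)^{2m}\|P\|\le CE_A(w).
\]
It remains to apply \eqref{e:slow}.

\textbf{(ii)} We have $\ep_t=\sum_ja_j\zeta_j^t-\sum_n\al_nz_n^t$ for $t<2m$. Apply \eqref{e:id} to $u=\ep$ and
\[
g(w)=q(w)\,\Phi(w/z)\prod_{n=1}^N\frac{w-z_n}{z-z_n}.
\]
Since $g(z)=q(z)$, the left side of \eqref{e:id} equals $e(z)$. The Laurent polynomial
$(\Phi(z/w)-1)/(z-w)$ contains only negative powers of $w$, so $\ell_\ep$ annihilates it. Therefore
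\[
e(z)=\ell_\ep(P),\qquad P(w)=\frac{q(z)\Phi(z/w)-g(w)}{z-w}.
\]
Each factor of the product in $g$ has modulus at most $C\br{w-z}\ln^2m$. By (i),
\[
|P(w)|\le Cm(\ln m)^{2N}E_A(z)\br{w-z}^{-2}
\]
for $w\in\An_{20}$ with $|w-z|\ge1/m$. The maximum principle extends this bound to $|w-z|<1/m$.
Integration over $\TT$ gives (ii).

\textbf{(iii)} Let $\Gamma$ be a grid, and let the maximum defining $E_A(z)$ be attained at $w_*$.
By (i), $|q|\le C|q(w_*)|$ on the disc of radius $1/m$ around $w_*$. By Cauchy's estimate,
$|q|\ge|q(w_*)|/2$ on an arc of length $c/m$ around $w_*$. So there is $w\in\TT$ with
\begin{equation}\label{e:w}
\dist(w,\Gamma)\ge c/m,\qquad |q(w)|\ge cE_A(z)\br{w-z}^A .
\end{equation}
Order the points $\om\in\Gamma$ by decreasing values of $|q(\om)|\br{\om-z}^{-A}$. Let $I$ consist of
the first $k-1$ points, and let $E^*$ be the value at the $k$-th point. The polynomial
\[
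P(v)=q(v)\,\Phi(v/w)\prod_{\om\in I}\frac{v-\om}{w-\om}
\]
has degree less than $2m$, vanishes on $I$, and satisfies
$|P(\om)|\le CE^*\br{w-z}^A\br{\om-w}^{-2}$ on $\Gamma\setminus I$.
Formula \eqref{e:quad} with $u(t)=w^t$ yields
\[
|q(w)|=|P(w)|\le\sum_{\om\in\Gamma}|P(\om)|\le CE^*\br{w-z}^A.
\]
Comparing this with \eqref{e:w}, we get $E^*\ge cE_A(z)$.
\end{proof}

\subsection{The uniform error bound}

It is convenient to work with one condition that covers (T1)--(T3):
\begin{itemize}
\item[(T0)] There are $1<p_1\le p_2\le2$ such that $\E|\ep_t|^{p_1}<\infty$ and, for all large $\tau$,
\[
V(\tau):=\E\bigl(|\ep_t|^2;\ |\ep_t|\le\tau\bigr)\ge c\,\tau^{2-p_2}.
\]
\end{itemize}

\begin{lem}\label{l:T}
Under (D), each of (T1)--(T3) implies (T0), and $p_1,p_2$ can be chosen so that
$2/p_1-1/p_2$ is arbitrarily close to $\beta$.
\end{lem}

\begin{proof}
The bound on $V$ always holds with $p_2=2$. This settles (T1) with $p_1=2$ and (T3) with $p_1=p$.
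Under (T2), every $p_1\in(1,p)$ is admissible. For $\delta\in(0,1)$,
\[
V(\tau)\ge\tau^{2(1-\delta)}\Pr\bigl(\tau^{1-\delta}<|\ep_t|\le\tau\bigr)=\tau^{(2-p)(1-\delta)+o(1)},
\]
so every $p_2\in(p,2]$ is admissible.
\end{proof}

\begin{thm}\label{t:pade}
Assume (D) and (T0), and let $\kappa>0$. Then a.s., for all large $m$:
\begin{itemize}
\item[(i)] every closed disc of radius $1/m$ with center on $\TT$ contains at most $C\ln m$ nodes;
\item[(ii)] if $z\in\An_2$ is at distance at least $\rho/4$ from all nodes $\zeta_j$ and all points $z_n$, then
\[
|r(z)-r_y(z)|\le m^{2/p_1-1/p_2+\kappa}.
\]
\end{itemize}
\end{thm}

The proof occupies the next three subsections. In them we fix $\theta\in(0,1/50)$ with $19\theta\le\kappa$ and put
\begin{equation}\label{e:scales}
M:=m^{1/p_1+\theta},\qquad S:=m^{1/p_2-16\theta},\qquad \eta:=S/M .
\end{equation}
Then $M\le m^2$ and $1/m\le\eta\le1$. We also put
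\[
U:=\bigl\{z\in\An_3:\ |\im z|\ge m^{-4},\ \ |z-z_n|\ge\rho/10\text{ for all }n\bigr\}.
\]
Once a point $z$ is chosen, $[g]_j$ denotes the coefficient of $s^j$ in the Taylor series of $g(z+s/m)$.
Lemma \ref{l:env} (ii), formula \eqref{e:slow}, and Cauchy's estimate on the circle of radius $\rho/20$
around $z$ show that, for fixed $A$ and $j$,
\begin{equation}\label{e:ej}
|[e]_j|\le C(\ln m)^{2N+2j}\,\|\wh\ep\|\,E_A(z),\qquad z\in U .
\end{equation}

\subsection{A rough lower bound for the Prony polynomial}

The smoothness of the density is used only in the next lemma.

\begin{lem}\label{l:rough}
Let $C_0=20+13/\gamma$. For large $m$ and every $z\in U$,
\[
\Pr\bigl(\|\wh\ep\|\le m^2,\ \ |q(z)|\le m^{-C_0}\|q\|\bigr)\le m^{-10}.
\]
\end{lem}

\begin{proof}
Normalize $q$ by $\|q\|=1$. By Bernstein's inequality, $|q|\ge1/2$ on an arc of length $1/m$.
This arc contains one of the $8m$ roots $\om$ of $\om^{8m}=-1$, and all these roots satisfy
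$|\im\om|\ge1/(4m)$. Fix such a root. Let $\B$ be the set of noise vectors with
\[
\|\wh\ep\|\le m^2,\qquad |q(z)|\le m^{-C_0},\qquad |q(\om)|\ge1/2 .
\]
It suffices to show that $\Pr(\B)\le Cm^{-12}$.

Define $v\in\KK^{2m}$ by $v(t)=\om^t$ if $\KK=\CC$, and by $v(t)=\om^t+\bar\om^t$ if $\KK=\RR$.
Suppose that $\ep,\wt\ep\in\B$ and $\ep-\wt\ep=hv$ with $h\in\RR$. Then \eqref{e:two} gives $W(z)=h\Theta$, where
\[
\Theta=\frac{F(z)-F(\om)}{z-\om}\qquad\text{or}\qquad
\Theta=\frac{F(z)-F(\om)}{z-\om}+\frac{F(z)-F(\bar\om)}{z-\bar\om},
\]
respectively. We have $|F(\om)|\ge1/4$ and $|F(z)|\le m^{-2C_0}$. Hence $|\Theta|\ge c$ in the complex case.
In the real case $|F(\bar\om)|=|F(\om)|$. Multiplying $\Theta$ by $(z-\om)(z-\bar\om)$ and using
$|z-\bar\om|^2-|z-\om|^2=4\im z\im\om$, we obtain
\[
9|\Theta|\ge\tfrac14\bigl||z-\bar\om|-|z-\om|\bigr|-6m^{-2C_0}\ge cm^{-5}.
\]
On the other hand, \eqref{e:ej} with $A=j=0$ gives $|W(z)|\le C(\ln m)^{2N}m^{2-C_0}$.
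In both cases it follows that $|h|<h_0:=m^{8-C_0}$ for large $m$.

Consequently, the translates $\B+jh_0v$, $0\le j<m^{12}$, are pairwise disjoint.
The coordinates of $jh_0v$ have modulus at most $2m^{-13/\gamma}$. Applying (D) to each of the $2m$
coordinates, we see that every translate has probability at least $\Pr(\B)-Cm^{-12}$.
These $m^{12}$ probabilities add up to at most $1$, which proves the claim.
\end{proof}

\subsection{Exclusion of approximate zeros of high order}

We use the following case of a theorem of Zaitsev \cite[Theorem 1.1]{Z}.
Let $Y$ be a finite sum of independent random vectors in $\RR^d$, each of which lies a.s.\ within
Euclidean distance $\tau_0$ of its mean. Let $G$ be a Gaussian vector with the same mean and
covariance as $Y$. Then for every Borel set $\Y$ and every $S>0$,
\begin{equation}\label{e:Z}
\Pr(Y\in\Y)\le\Pr(G\in\Y^S)+Cd^{5/2}\exp\Bigl(-\frac{cS}{d^{5/2}\tau_0}\Bigr),
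\end{equation}
where $\Y^S$ is the $S$-neighborhood of $\Y$ and $c,C$ are absolute constants.

\begin{prop}\label{p:key}
There is $K\in\NN$ such that, for large $m$ and every $z\in U$,
\begin{equation}\label{e:key}
\Pr\Bigl(\|\wh\ep\|\le M,\ \ \max_{0\le j<K}|[q]_j|\le\eta E_K(z)\Bigr)\le2m^{-10}.
\end{equation}
\end{prop}

\begin{proof}
We define the following integers, none of which depends on $m$:
\begin{gather*}
k=\lceil2/\theta\rceil,\qquad b=\lceil1/\theta\rceil+2,\qquad i_0=\lceil(C_0+1)/\theta\rceil,\\
A_0=0,\qquad A_{i+1}=3A_i+b+4k,\qquad K=A_{i_0}.
\end{gather*}
The distance between the two grids is at least $1/m$. So we can fix a grid $\Gamma$ with
$\dist(z,\Gamma)\ge1/(2m)$. For $\om\in\Gamma$ put $s_\om=m(\om-z)$. Then $1/2\le|s_\om|\le3m$, and distinct
points $s_\om$ are at distance at least $1$. For $R\ge1$, at most $CR$ of them satisfy $|s_\om|\le R$. Put
\[
\Gamma_z:=\{\om\in\Gamma:\ |s_\om|\le m^\theta\}.
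\]

\emph{Step 1. Splitting of the event.}
Consider a noise vector that belongs to the event in \eqref{e:key}, but not to the event of Lemma \ref{l:rough}.
By Lemma \ref{l:env} (i),
\[
E_K(z)\ge c|q(z)|\ge m^{-C_0-1}E_0(z).
\]
Since $\theta i_0\ge C_0+1$, there is $i<i_0$ with $E_{A_i}(z)\le m^\theta E_{A_{i+1}}(z)$.
Write $A=A_i$, $A'=A_{i+1}$, and $j_0=2A+b$, so that
\[
A'-A=j_0+4k\le K.
\]
Normalize $q$ by $E_{A'}(z)=1$. Then $E_K(z)\le1$. Using \eqref{e:ej}, we get for large $m$
\begin{gather}
|q(\om)|\le m^\theta\br{\om-z}^A\quad(\om\in\Gamma),\label{e:a}\\
\|\wh\ep\|\le M,\qquad |[q]_j|\le\eta,\qquad |[e]_j|\le m^\theta M\quad(0\le j<K).\label{e:b}
\end{gather}
By Lemma \ref{l:env} (iii), at least $2k+2$ points of $\Gamma$ satisfy $|q(\om)|\ge c_1\br{\om-z}^{A'}$
with a constant $c_1\in(0,1)$. Among them we can choose a set $I$ of $k$ non-real points, no two of which
are conjugate. In particular,
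\begin{equation}\label{e:c}
|q(\om)|\ge c_1\quad(\om\in I).
\end{equation}
Comparison with \eqref{e:a} shows that
\begin{equation}\label{e:R}
|s_\om|\le R:=(m^\theta/c_1)^{1/(j_0+4k)}\quad(\om\in I).
\end{equation}
Hence $I\subset\Gamma_z$ for large $m$, and for each $i$ there are at most $(CR)^k\le Cm^\theta$ possible sets $I$.

Now fix $i<i_0$ and a set $I\subset\Gamma$ of $k$ non-real, pairwise non-conjugate points satisfying \eqref{e:R}.
Let $\B$ be the set of all noise vectors that satisfy \eqref{e:a}--\eqref{e:c} under the normalization $E_{A'}(z)=1$.
There are at most $Cm^\theta$ pairs $(i,I)$. In view of Lemma \ref{l:rough}, it suffices to prove that
\begin{equation}\label{e:goal}
\Pr(\B)\le Cm^{-12}.
\end{equation}

\emph{Step 2. A constraint on the Fourier coefficients.}
Let $\ep,\wt\ep\in\B$, and let $\Delta=\wh u$ for $u=\ep-\wt\ep$. Then $\|\Delta\|\le2M$.
Denote by $I^*$ the union of $I$ and its complex conjugate. We claim that
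\begin{equation}\label{e:cone}
\max_{\om\in I}|\Delta(\om)|\le Cm^{3\theta}\Bigl(S+\max_{\om\in\Gamma_z\setminus I^*}|\Delta(\om)|\Bigr).
\end{equation}
By \eqref{e:two} and \eqref{e:quad},
\[
2W(z+s/m)=\sum_{\om\in\Gamma}\Delta(\om)\,\frac{F(z+s/m)-F(\om)}{s-s_\om}.
\]
Comparing the coefficients of $s^{j-1}$, we get
\[
\sum_{\om\in\Gamma}\Delta(\om)F(\om)s_\om^{-j}
=2[W]_{j-1}+\sum_{l=1}^j[F]_{j-l}\sum_{\om\in\Gamma}\Delta(\om)s_\om^{-l}.
\]
Let $1\le l\le j\le K$. By \eqref{e:b}, $|[W]_{j-1}|\le Cm^\theta M\eta$ and $|[F]_{j-l}|\le C\eta^2$.
Also, $\sum_\om|s_\om|^{-l}\le C\ln m$. Since $M\eta=S$ and $\eta\le1$, it follows that
\begin{equation}\label{e:mom}
\Bigl|\sum_{\om\in\Gamma}\Delta(\om)F(\om)s_\om^{-j}\Bigr|\le Cm^\theta S,\qquad 1\le j\le K.
\end{equation}

Fix $\om_0\in I$ and consider
\[
\phi(s)=s^{-j_0}\prod_{\om\in I^*\setminus\{\om_0\}}\frac{s-s_\om}{s\,(s_{\om_0}-s_\om)}.
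\]
Each of the $2k-1$ factors is a linear polynomial in $1/s$. Its coefficients have modulus at most $1+R$,
because $|s_{\om_0}-s_\om|\ge1$ and $|s_{\om_0}|\le R$. This is true even if $\om$ is far from $z$.
Thus $\phi$ is a linear combination of the powers $s^{-j}$, $j_0\le j<j_0+2k$, with coefficients
of modulus at most $CR^{2k}$. All these powers are covered by \eqref{e:mom}, so
\[
\Bigl|\sum_{\om\in\Gamma}\Delta(\om)F(\om)\phi(s_\om)\Bigr|\le CR^{2k}m^\theta S .
\]
In this sum the terms with $\om\in I^*\setminus\{\om_0\}$ vanish. For the other terms,
\eqref{e:c}, \eqref{e:a}, and $j_0=2A+b$ give
\[
|F(\om_0)\phi(s_{\om_0})|\ge c_1^2R^{-j_0-2k},\qquad
|F(\om)\phi(s_\om)|\le Cm^{2\theta}R^{2k}|s_\om|^{-b}.
\]
Since $R^{j_0+4k}=m^\theta/c_1$, we arrive at
\[
|\Delta(\om_0)|\le Cm^{3\theta}\Bigl(S+\sum_{\om\in\Gamma\setminus I^*}|\Delta(\om)|\,|s_\om|^{-b}\Bigr).
\]
The points outside $\Gamma_z$ contribute to the last sum at most $CMm^{-\theta(b-1)}\le CM/m\le CS$.
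As $\sum_\om|s_\om|^{-b}\le C$, this proves \eqref{e:cone}.

For $u\in\CC^{2m}$, put $Y(u)=(\wh u(\om))_{\om\in\Gamma_z}$. We regard $Y(u)$ as a vector of $\RR^d$, where
$d=2|\Gamma_z|\le Cm^\theta$. Let $\Y$ be the closure of $Y(\B)$. This is a non-random set,
and \eqref{e:cone} implies the following property.
\begin{itemize}
\item[($*$)] If two points of $\Y^S$ have the same coordinates at all $\om\in\Gamma_z\setminus I^*$,
then their coordinates at each $\om\in I$ differ by at most $Cm^{3\theta}S$.
\end{itemize}

\emph{Step 3. Gaussian approximation.}
Put $\tau=Sm^{-4\theta}=m^{1/p_2-20\theta}$, so that $\tau\ge m^{1/10}$. Let
\[
T=\{t<2m:\ |\ep_t|>\tau\}.
\]
By Markov's inequality, $\E|T|\le Cm/\tau=o(m/d)$. The Chernoff bound gives
$\Pr(|T|>m/d)\le2^{-m/d}\le m^{-12}$ for large $m$.

Condition on a set $T$ with $|T|\le m/d$ and on the values $\ep_t$, $t\in T$. The other $\ep_t$ are then i.i.d.\
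and bounded by $\tau$. So $Y(\ep)$ is a sum of independent vectors, each within distance $2\tau\sqrt d$ of its mean.
Let $G$ be the Gaussian vector with the conditional mean and covariance of $Y(\ep)$.
Since $S/(d^3\tau)\ge cm^\theta$, inequality \eqref{e:Z} bounds the conditional probability of $\B$ by
\begin{equation}\label{e:approx}
\Pr(G\in\Y^S)+Cm\exp(-cm^\theta).
\end{equation}

We now bound the covariance of $G$ from below. For $t\notin T$, the conditional mean of $\ep_t$ tends to $0$
as $m\to\infty$, while $V(\tau)\ge c$. Hence the conditional variance is at least $V(\tau)/2$ for large $m$.
Viewed as a $2\times2$ matrix, the conditional covariance of $\ep_t$ therefore has an eigenvalue
at least $V(\tau)/4$. Let $\xi\in\TT$ be the corresponding unit eigenvector, and let $g=(g_t)_{t<2m}$ consist of
independent real standard Gaussian variables. Let $g'$ be obtained from $g$ by replacing the coordinates
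in $T$ with zeros. Then, in the sense of quadratic forms,
\[
\operatorname{Cov}G\ge\tfrac14V(\tau)\operatorname{Cov}\bigl(\xi Y(g')\bigr).
\]
Every real linear functional of $\xi Y(g)$ has the form $\sum_t\chi(t)g_t$. Here $\chi$ is real and is a linear
combination of at most $d$ sequences $(\om^t)_{t<2m}$ with $\om\in\Gamma$. These sequences are orthogonal, so the
Cauchy--Schwarz inequality gives $\max_t\chi(t)^2\le\frac d{2m}\sum_t\chi(t)^2$. Thus
$\sum_{t\in T}\chi(t)^2\le\frac12\sum_t\chi(t)^2$, and
\[
\operatorname{Cov}G\ge\sigma^2\operatorname{Cov}\bigl(\xi Y(g)\bigr),\qquad \sigma^2:=V(\tau)/8 .
\]
We may therefore write $G=G'+\sigma\xi Y(g)$ with a Gaussian vector $G'$ independent of $g$.

By the same orthogonality and the choice of $I$, the real and imaginary parts of $\wh g(\om)$, $\om\in I$, are $2k$
independent Gaussian variables of variance $m$. They are independent of the family $\wh g(\om)$,
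$\om\in\Gamma\setminus I^*$. Condition on this family and on $G'$. This fixes the coordinates of $G$ outside $I^*$.
The $k$ complex coordinates in $I$ remain independent, with densities at most $1/(2\pi m\sigma^2)$.
By ($*$), the event $G\in\Y^S$ confines each of them to a fixed disc of radius $Cm^{3\theta}S$.
By (T0),
\[
m\sigma^2\ge cm\tau^{2-p_2}=c\tau^2m^{20\theta p_2}\ge cS^2m^{12\theta}.
\]
Consequently,
\[
\Pr(G\in\Y^S)\le\Bigl(\frac{Cm^{6\theta}S^2}{m\sigma^2}\Bigr)^k\le Cm^{-6\theta k}\le Cm^{-12}.
\]
Together with \eqref{e:approx} and the bound on $|T|$, this proves \eqref{e:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{t:pade}}

\emph{Step 1. The noise polynomial.}
For independent random signs, the Salem--Zygmund inequality (see \cite[Chapter 6]{K}) gives
$\E\|\sum_{t<2m}\pm u_tw^{-t}\|\le C(\ln m\sum_t|u_t|^2)^{1/2}$. Since the noise is centered, symmetrization yields
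\[
\E\|\wh\ep\|\le C\sqrt{\ln m}\ \E\Bigl(\sum_{t<2m}|\ep_t|^{p_1}\Bigr)^{1/p_1}\le Cm^{1/p_1}\sqrt{\ln m}.
\]
As a function of $m$, the norm $\|\wh\ep\|$ is a submartingale. By Doob's inequality, the probability that
$\|\wh\ep\|>M$ for some $m\in[2^l,2^{l+1}]$ is at most $C\sqrt l\,2^{-l\theta}$.
So a.s.\ $\|\wh\ep\|\le M$ for all large $m$.

\emph{Step 2. Passing to all points $z$.}
The set $U$ contains at most $Cm^5$ points of the lattice $m^{-3}(\ZZ+\ii\ZZ+\ii/2)$.
By Step 1, Proposition \ref{p:key}, and the Borel--Cantelli lemma, a.s.\ for all large $m$ the inequality
$\max_{j<K}|[q]_j|>\eta E_K$ holds at all these points. Put
\[
U':=\{z\in\An_2:\ |z-z_n|\ge\rho/4\text{ for all }n\}.
\]
Every $z\in U'$ is within $m^{-3}$ of a lattice point $z'\in U$. By Lemma \ref{l:env} (i) and Cauchy's estimate,
the values of $[q]_j$ at $z$ and $z'$ differ by at most $Cm^{-2}E_K(z)$ for $j<K$.
Using \eqref{e:slow} and $\eta\ge1/m$, we conclude that a.s.\ for all large $m$
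\begin{equation}\label{e:jet}
\max_{0\le j<K}|[q]_j|\ge\tfrac12\eta E_K(z)\qquad\text{at every }z\in U'.
\end{equation}

\emph{Step 3. From derivatives to values.}
We use Jensen's formula and Landau's lemma \cite[Section 3.9, Lemma $\alpha$]{T} in the following form.
Let $\psi\not\equiv0$ be holomorphic in the closed disc $|s-s_0|\le8$ and satisfy there
$|\psi|\le|\psi(s_0)|\exp H$ with $H\ge2$. Then $\psi$ has at most $CH$ zeros $s_l$ in $|s-s_0|\le4$, and
\begin{equation}\label{e:landau}
\Bigl|\frac{\psi'(s)}{\psi(s)}-\sum_l\frac1{s-s_l}\Bigr|\le CH\qquad\text{for }|s-s_0|\le2 .
\end{equation}

For $z\in U'$, put $\psi(s)=q(z+s/m)/E_K(z)$. By Lemma \ref{l:env} (i), $|\psi|\le C$ for $|s|\le9$.
By \eqref{e:jet} and Cauchy's estimate, there is $s_0$ with $|s_0|\le1$ and $|\psi(s_0)|\ge\eta/2\ge1/(2m)$.
So we can take $H=2\ln m$. In particular, at most $C\ln m$ nodes lie within $3/m$ of $z$.
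For $w\in\TT$, the point $z=(1+1/m)w$ belongs to $U'$. This proves (i).

Let $z$ be as in (ii). Then $\psi$ has no zeros in $|s|<\frac14(\ln m)^{-2}$. By \eqref{e:landau},
$|\psi'/\psi|\le C\ln^3m$ on the disc $|s|\le(\ln m)^{-3}$, and hence $|\psi|\le C|\psi(0)|$ on this disc.
Cauchy's estimate and \eqref{e:jet} now give $\eta\le C(\ln m)^{3K}|\psi(0)|$, that is,
\[
|q(z)|\ge c(\ln m)^{-3K}\eta E_K(z).
\]
Combining this with Lemma \ref{l:env} (ii) and \eqref{e:scales}, we obtain
\[
|r(z)-r_y(z)|=\frac{|e(z)|}{|q(z)|}\le C(\ln m)^{2N+3K}\frac{M^2}S
=C(\ln m)^{2N+3K}m^{2/p_1-1/p_2+18\theta}.
\]
Since $19\theta\le\kappa$, statement (ii) follows. \qed

\section{Strongly consistent estimators for parameters}\label{s:est}

\subsection{Merging and selection of terms}

\begin{defin}\label{d:cluster}
A \emph{cluster} is a connected component $\Omega$ of the set $\bigcup_{j=1}^m\{z:|z-\zeta_j|<\rho\}$.
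Its \emph{amplitude} and, if the amplitude is nonzero, its \emph{center} are
\[
a(\Omega):=\sum_{\zeta_j\in\Omega}a_j,\qquad
\zeta(\Omega):=\frac1{a(\Omega)}\sum_{\zeta_j\in\Omega}a_j\zeta_j .
\]
A cluster is \emph{selected} if $\Omega\cap\TT\ne\varnothing$ and $|a(\Omega)|\ge1/\ln m$.
The number of selected clusters is denoted by $\wh N_m$.
\end{defin}

If a cluster contains a single node, its amplitude and center are those of the corresponding term of \eqref{e:prony}.

\begin{thm}[strong consistency]\label{t:main}
Let $x$ be given by \eqref{e:x}. Assume (D) and one of the conditions (T1)--(T3) of Section \ref{s:main},
and let $\beta$ be the corresponding exponent. Then the following statements hold a.s.
\begin{itemize}
\item[(i)] For all large $m$, $\wh N_m=N$, and the selected clusters can be numbered
$\Omega_{m,1},\dots,\Omega_{m,N}$ so that $z_n\in\Omega_{m,n}$.
\item[(ii)] For every $\kappa>0$ and $1\le n\le N$,
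\[
|\zeta(\Omega_{m,n})-z_n|=O(m^{\beta-2+\kappa}),\qquad
|a(\Omega_{m,n})-\al_n|=O(m^{\beta-1+\kappa}).
\]
\item[(iii)] For every $\kappa>0$ and all large $m$, each of the other clusters that meet $\TT$ satisfies
$|a(\Omega)|\le m^{\beta-1+\kappa}$.
\end{itemize}
\end{thm}

The proof is given in the next subsection. The computation can be summarized as follows.

\begin{algorithm}\quad

\noindent\textbf{Input:} $m\ge2$ and the samples $x(0),\dots,x(2m-1)$.\\[1ex]
\textbf{Step 1.} Solve \eqref{e:hankel} and find the zeros $\zeta_1,\dots,\zeta_m$ of $q$.\\[1ex]
\textbf{Step 2.} Find $a_1,\dots,a_m$ from the first $m$ equations in \eqref{e:prony}.\\[1ex]
\textbf{Step 3.} Join two nodes if their distance is less than $2\rho$, and form the connected
components of the resulting graph.\\[1ex]
\textbf{Step 4.} Keep a component if one of its nodes satisfies $\bigl||\zeta_j|-1\bigr|<\rho$ and the sum of its
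amplitudes has modulus at least $1/\ln m$.\\[1ex]
\textbf{Output:} the number, the centers, and the amplitudes of the components that are kept.
\end{algorithm}

\subsection{Proof of Theorem \ref{t:main}}

It suffices to consider one fixed $\kappa\in(0,1-\beta)$ at a time. By Lemma \ref{l:T} and Theorem \ref{t:pade},
a.s.\ for all large $m$ the bound of Theorem \ref{t:pade} (i) holds, and
\begin{equation}\label{e:final}
|r(z)-r_y(z)|\le m^{\beta+\kappa}
\end{equation}
for all $z\in\An_2$ at distance at least $\rho/4$ from the nodes and from the points $z_n$.
We take $m$ so large that distinct points $z_n$ are at distance at least $1/m$.

\emph{Step 1. Each $z_n$ is at distance less than $\rho/2$ from some node.}
Otherwise, the circle $|z-z_n|=\rho/4$ encloses no node, and \eqref{e:final} holds on it.
Integrating $r-r_y$ over this circle gives $|\al_n|\le\rho\,m^{\beta+\kappa}$, which is false for large $m$.
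In particular, $z_n$ belongs to a cluster. We denote this cluster by $\Omega_{m,n}$.

\emph{Step 2. The clusters that meet $\TT$ are small.}
Let a cluster $\Omega$ contain a point $w\in\TT$, and let $\nu=\lfloor C\ln m\rfloor$ be the bound in
Theorem \ref{t:pade} (i). Suppose that $\Omega$ consists of more than $\nu$ discs. Then some $\nu+1$ of them
have a connected union containing $w$. Their centers lie within $2(\nu+1)\rho<1/m$ of $w$, a contradiction.
So $\Omega$ consists of at most $\nu$ discs. For large $m$, its diameter is less than $1/m$, and its boundary
consists of finitely many circular arcs of total length less than $1/m$.
In particular, $\partial\Omega\subset\An_2$, and $\Omega$ contains at most one of the points $z_n$.

\emph{Step 3. Contour integration.}
The points of $\partial\Omega$ are at distance at least $\rho$ from all nodes. By Step 1, they are at distance at
least $\rho/2$ from all $z_n$. So \eqref{e:final} holds on $\partial\Omega$, and the residue theorem gives
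\[
\Bigl|a(\Omega)-\sum_{z_n\in\Omega}\al_n\Bigr|
=\frac1{2\pi}\Bigl|\int_{\partial\Omega}(r-r_y)\,\dd z\Bigr|\le m^{\beta-1+\kappa}.
\]
This proves (iii) and the bound for the amplitudes in (ii). It also proves (i), because
$m^{\beta-1+\kappa}=o(1/\ln m)$ and $1/\ln m\to0$. Finally, for $\Omega=\Omega_{m,n}$ the function
$(z-z_n)r_y(z)$ is holomorphic in $\Omega$. Therefore
\[
\bigl|a(\Omega)\bigl(\zeta(\Omega)-z_n\bigr)\bigr|
=\frac1{2\pi}\Bigl|\int_{\partial\Omega}(z-z_n)(r-r_y)\,\dd z\Bigr|\le m^{\beta-2+\kappa}.
\]
Since $a(\Omega_{m,n})\to\al_n\ne0$, the remaining bound in (ii) follows. \qed

\section{Discussion and additional remarks}

\subsection{Signals that depend on the sample size}

The estimates of Section \ref{s:pade} depend on $y$ only through $N$. They involve neither the sizes of the
$\al_n$ nor the distances between the $z_n$. Hence Theorem \ref{t:pade} remains valid if, for a fixed $N$, the
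parameters $\al_n$ and $z_n$ are deterministic functions of $m$. The proof of Theorem \ref{t:main} then applies
whenever $|\al_n|\ge2/\ln m$ and $|z_n-z_{n'}|\ge1/m$ for $n\ne n'$. This separation is smaller than the
spacing $\pi/m$ of the discrete Fourier frequencies of the record.

\subsection{Limits of the result}

Theorem \ref{t:main} is asymptotic and assumes exact arithmetic. It says nothing about the individual amplitudes
inside a cluster with several nodes, or about the clusters that do not meet $\TT$. For infinite variance we do not
claim that its rates are the best possible among all estimators.

The noise classes of \cite{KP} include discrete laws and laws without any moment of order greater than $1$.
These are not covered here. The density guarantees that \eqref{e:prony} exists and is used in Lemma \ref{l:rough}.
The lower bound on $V$ in (T0) ensures that the Fourier coefficients of the noise are spread on a scale not much
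smaller than $\|\wh\ep\|$. If no information on $V$ is available, we have to take $p_2=2$, and this is the source of the
number $4/3$ in (T3).

\begin{prob}
Are the estimators of Definition \ref{d:cluster} strongly consistent under (D) and the sole additional
assumption that $\E|\ep_t|^p<\infty$ for some $p>1$? Is $\E(|\ep_t|\ln|\ep_t|)<\infty$ enough?
\end{prob}

\end{document}
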